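# Computation of Interpolants for Description Logics with Nominals and Regular Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms for interpolants in description logics (DLs) with nominals assume a compact logic, in which an interpolant exists exactly when there are no bisimilar countermodels. We study $\mathcal{ALCO}^u_{reg}$, that is, propositional dynamic logic with nominals and the universal role, without inverse roles, counting or role inclusions. Here the bisimulation criterion fails. We replace it and show, for arbitrary ontologies and signatures, that (i) interpolant existence is decidable and 2ExpTime-complete, (ii) the DAG representation of an interpolant can be computed in double exponential time whenever one exists, and (iii) for inputs in this logic, admitting all fixpoints of the hybrid $\mu$-calculus in interpolants does not change whether one exists.

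## 1. Introduction

An interpolant for a concept inclusion is a concept that lies between its two sides and uses only a prescribed signature. Explicit definitions and referring expressions are special cases. DLs with nominals lack the Craig Interpolation Property (CIP), so a valid inclusion need not have an interpolant. One then wants to decide whether there is one and, if so, to construct it.

Without recursion, both tasks are now well understood. Artale et al. [2] showed that interpolant existence under $\mathcal{ALCO}$ ontologies is 2ExpTime-complete. Their algorithm eliminates *mosaics*, which are sets of types meant to be realized in bisimilar elements. Jung, Kołodziejski and Wolter [1] made mosaic elimination constructive for role inclusions and for counting. They attach to each eliminated mosaic a *polyadic separator*: one consequence of each of its types, such that these consequences are jointly unsatisfiable. They singled out nominals as a hard next case, and later constructed interpolants of triple exponential size for hybrid modal logics, which is optimal with the universal modality [3].

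All of this relies on a consequence of compactness: an interpolant for $C\sqsubseteq D$ exists iff $C$ and $\neg D$ cannot be satisfied in bisimilar elements. Compactness is lost once roles can be iterated. Without nominals, the $\mu$-calculus still has the CIP [5], and so does propositional dynamic logic (PDL), by a recent solution to a long-standing problem [4]. There are also decision procedures for interpolant existence in linear temporal logic [9, 10], and for separating fixpoint formulas by recursion-free ones [8]. None of these results covers PDL with nominals [6]. To our knowledge, it was not known whether interpolant existence is decidable for this logic.

We show that it is, with the same complexity as for $\mathcal{ALCO}$, and we construct interpolants as DAGs in double exponential time. Written out in full they have at most triple exponential size, so the bound of [3] extends to regular roles. We also show that if an inclusion has an interpolant in the hybrid $\mu$-calculus, then it has one in PDL with nominals.

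The bisimulation criterion is false in this setting (Example 2), so a new one is needed. In ordinary mosaic elimination, whenever a type containing a nominal enters a mosaic, all types bisimilar to that nominal must enter with it. We give each type a *level*, and let the types that enter in this way have one level less. Types at level zero can be forgotten. An interpolant then fails to exist iff there is a family of mosaics in which all eventualities can be fulfilled from arbitrarily high levels. This is a limitedness condition for distance automata, so Hashiguchi's theorem [12, 13] reduces it to a single level. Limitedness has earlier been used to decide boundedness of fixpoints [17].

Our construction uses the polyadic separators of [1]. As in [4], earlier separators serve as tests in a program that follows an eventuality. We iterate the case distinction on nominals from [3], which turns it into a dialogue between the two sides of the inclusion.

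## 2. Preliminaries

The concepts and roles of $\mathcal{ALCO}^u_{reg}$, which we call *regular*, are given by

$$C ::= \top \mid A \mid a \mid \neg C \mid C\sqcap C \mid \exists\alpha.C, \qquad \alpha ::= r \mid u \mid C? \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^*.$$

Here $A$ is a concept name, $a$ a nominal and $r$ a role name. A nominal denotes a singleton, and distinct nominals may denote the same one. The universal role $u$ denotes the total relation. The remaining semantics and the abbreviations $\bot,\sqcup,\forall$ are standard. Role names and $u$ are the *atomic roles*. An *ontology* is a finite set of inclusions between regular concepts.

*Fixpoint concepts* have only atomic roles, but admit least and greatest fixpoints. They form the hybrid $\mu$-calculus without converse. Satisfiability of regular and of fixpoint concepts under ontologies is in ExpTime [7].

A *signature* $\Sigma$ is a finite set of concept names, nominals and atomic roles. A *$\Sigma$-concept* uses only symbols from $\Sigma$; in particular, it may use $u$ only if $u\in\Sigma$. Every regular $\Sigma$-concept is equivalent to a fixpoint $\Sigma$-concept. A *$\Sigma$-interpolant* for $\mathcal O\models C_0\sqsubseteq D_0$ is a $\Sigma$-concept $E$ with $\mathcal O\models C_0\sqsubseteq E$ and $\mathcal O\models E\sqsubseteq D_0$. Craig interpolants arise by taking the shared symbols for $\Sigma$, and explicit definitions by taking $C_0=D_0$. In a *DAG representation*, equal subconcepts and subroles are stored once.

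**Types and threads.** Fix an input $\mathcal O,C_0,D_0,\Sigma$, with $C_0,D_0$ regular. Let $\mathsf{sub}$ consist of the subconcepts of the input (including those inside tests), the concept names and nominals in $\Sigma$, and $\exists u.a$ for each nominal $a$ of the input.

For each $\exists\alpha.C\in\mathsf{sub}$, fix a nondeterministic automaton for $\alpha;C?$ with one initial state, linearly many states and no $\varepsilon$-transitions. Its letters are atomic roles and tests. An element *satisfies* a state $q$ if some word accepted from $q$ can be executed starting at that element. Thus $\exists\alpha.C$ is equivalent to the initial state.

Let $\mathsf{tp}(d)$ be the set of states and of concepts in $\mathsf{sub}$ that $d$ satisfies. A *type* is such a set, for an element $d$ of a model of $\mathcal O$, tagged with a *side* $1$ or $2$. Side 1 will describe a model of $C_0$, and side 2 a model of $\neg D_0$. A type is *named* if it contains a nominal. Let $N$ be an exponential bound on the input size, the number of types, and the number of pairs of a type and a state. The types can be computed in double exponential time by satisfiability tests.

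For an atomic role $r$, write $t\leadsto_r t'$ if $t,t'$ have the same side and, for every $r$-transition from $q$ to $q'$, $q'\in t'$ implies $q\in t$. For $q\in t$ and $q'\in t'$, there is a *step*
$$(t,q)\Rightarrow_r(t',q')$$
if $t\leadsto_r t'$ and the automaton can get from $q$ to $q'$ by reading some tests $F?$ with $F\in t$ and then $r$. The pair $(t,q)$ is *done* if such tests alone lead from $q$ to a final state. A *thread* is a finite, possibly empty, sequence of steps that ends in a done pair. If $d$ satisfies $q$ in a model of $\mathcal O$, then the types along a witnessing path form a thread from $(\mathsf{tp}(d),q)$.

The following is the usual filtration argument for PDL [11].

**Lemma 1.** *Let $\tau$ assign a type to every element of an interpretation $\mathcal J$, such that:*

1. *$x$ and $\tau(x)$ agree on the concept names and nominals in $\mathsf{sub}$;*
2. *$\tau(x)\leadsto_r\tau(y)$ for every atomic role $r$ and all $(x,y)\in r^{\mathcal J}$;*
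3. *for every state $q\in\tau(x)$, the types and roles of some thread from $(\tau(x),q)$ label a path from $x$.*

*Then $x$ and $\tau(x)$ agree on all concepts in $\mathsf{sub}$. In particular, $\mathcal J$ is a model of $\mathcal O$.*

*Proof.* We use induction on concepts. Only $\exists\alpha.C$ is not immediate, and the induction hypothesis covers the tests of its automaton. If $\exists\alpha.C\in\tau(x)$, then $x$ satisfies it by Point 3.

Conversely, follow an accepting run along a path from $x$ backwards. Each state of the run belongs to the type assigned to the current element. For the final state this holds in every type. It is preserved across role transitions by Point 2, and across tests because every type is the type of an actual element. So $\tau(x)$ contains the initial state, and hence $\exists\alpha.C$. ∎

## 3. Mosaics with Levels

We first show that the absence of bisimilar models does not guarantee an interpolant.

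**Example 2.** Let $\mathcal O=\emptyset$, $\Sigma=\{A,r,s\}$, and
$$C_0=\exists s.(a\sqcap\exists r^*.A)\sqcap\exists s.(\neg A\sqcap\forall r.a),\qquad D_0=\exists s.\neg b .$$
Suppose an instance of $C_0$ is $\Sigma$-bisimilar to an instance of $\neg D_0$. Then its two $s$-successors are $\Sigma$-bisimilar to each other, so they have the same $r$-distance to $A$. But the first has a finite distance $k$, and the second has distance $k+1$ or $\infty$.

Nevertheless, no regular $\Sigma$-concept $E$ is an interpolant. Take the domain $\mathbb N$, with $A$ true at $0$ only and an $r$-edge from $i$ to every $j\geq i-1$. (Edges leading back away from the target play a similar role in [16].) Successor sets shrink as $i$ grows, so the truth value of each $\exists r.F$ is eventually constant. By unfolding roles, every regular $\Sigma$-concept is equivalent to a Boolean combination of $A$ and concepts $\exists r.F$ and $\exists s.F$. Hence its truth value is eventually constant too.

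Write $E$ in this form, and do the same for each $F$ that occurs in it as $\exists s.F$. Choose $m>1$ such that the finitely many concepts involved are constant from $m-1$ on. Add an element $x$ with the single $r$-successor $m$, an element $d$ with $s$-successors $m$ and $x$, and an element $e$ with the single $s$-successor $m$. Let $a$ and $b$ denote $m$. Then $x$ and $m$ agree on every such $F$, so $d$ and $e$ agree on $E$. However, $d$ satisfies $C_0$ and $e$ satisfies $\neg D_0$.

Our main result is the following.

**Theorem 3.** *For $\mathcal{ALCO}^u_{reg}$ ontologies $\mathcal O$, $\mathcal{ALCO}^u_{reg}$ concepts $C_0,D_0$, and signatures $\Sigma$, with or without $u$:*

1. *Deciding whether $\mathcal O\models C_0\sqsubseteq D_0$ has a regular $\Sigma$-interpolant is 2ExpTime-complete, also when $\mathcal O=\emptyset$.*
2. *If it has one, the DAG representation of one can be constructed in double exponential time.*
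3. *It has a regular $\Sigma$-interpolant iff it has a fixpoint $\Sigma$-interpolant.*

The rest of this section sets up the elimination procedure used in the proof.

**Guesses.** A set of types of one side is *admissible* if every nominal of the input belongs to exactly one of them, and $t\leadsto_u t'$ holds for all its members $t,t'$. The types realized in a model of $\mathcal O$ form an admissible set. A *guess* $\gamma$ consists of:

- admissible sets $\mathbb T_1,\mathbb T_2$ for the two sides, with union $\mathbb T$;
- a set $T_n$ with $n\in T_n\subseteq\mathbb T$ for every named type $n\in\mathbb T$.

The set $T_n$ is meant to contain the types of the elements that $\Sigma$-concepts cannot distinguish from the element of type $n$.

Fix $\gamma$. From now on, steps and threads use only types in $\mathbb T$. A *mosaic* is a non-empty subset of $\mathbb T$. Let $\mathcal M_0$ be the set of mosaics $T$ that satisfy:

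- **(Atomic Consistency)** the types in $T$ agree on the concept names and nominals in $\Sigma$;
- **(Nominal Consistency)** $T\subseteq T_n$ for every named $n\in T$.

**Levels.** For an atomic role $r$, put $\bar r=r$ if $r\in\Sigma$, and $\bar r=u$ if $r\notin\Sigma$ but $u\in\Sigma$. In these two cases $r$ is *visible*, and every $r$-edge is an $\bar r$-edge. Otherwise $r$ is *invisible*.

Let $\mathcal M$ be a set of mosaics. A *level function over $\mathcal M$* is a map $\lambda:\mathbb T\to\mathbb N$ whose support $\{t\mid\lambda(t)>0\}$ is in $\mathcal M$ and which satisfies
$$\lambda(t)\geq\lambda(n)-1\quad\text{for all named } n\in\mathbb T \text{ and all } t\in T_n. \tag{1}$$
Write $\lambda\to_r\lambda'$ if $r$ is invisible, or if for every $t$ in the support of $\lambda$ there is $t'$ with $t\leadsto_{\bar r}t'$ and $\lambda'(t')\geq\lambda(t)$. In the pointwise order, smaller functions have more successors:
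$$\lambda\leq\kappa \text{ and } \kappa\to_r\lambda' \quad\text{imply}\quad \lambda\to_r\lambda'. \tag{2}$$

Let $g\cdot T$ be the function with value $g$ on $T$ and $0$ elsewhere. For $g\geq1$, $t\in T$ and a state $q\in t$, a *$g$-witness for $(T,t,q)$ in $\mathcal M$* consists of a thread and level functions over $\mathcal M$,
$$(t,q)=(t_0,q_0)\Rightarrow_{r_1}\cdots\Rightarrow_{r_m}(t_m,q_m),\qquad \lambda_0\to_{r_1}\cdots\to_{r_m}\lambda_m,$$
such that $\lambda_0\geq g\cdot T$ and $\lambda_k(t_k)\geq g$ for all $k$.

In Example 2, the type containing $\forall r.a$ and the type containing $a$ bring each other back at every $r$-step. By (1), they may lose one level each time. So $A$ can be reached from every level $g$, along a path whose length grows with $g$.

**Elimination.** Put $G=2^{5(N+2)^6}+1$. Let $\mathcal M_{e+1}$ be the set of mosaics $T\in\mathcal M_e$ that satisfy:

- **(Eventuality Saturation)** for every $t\in T$ and every state $q\in t$, there is a $G$-witness for $(T,t,q)$ in $\mathcal M_e$.

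Each $\mathcal M_e$ is closed under non-empty subsets. The sequence reaches its limit $\mathcal M^*$ at some $e<2^N$.

The guess $\gamma$ is *consistent* if $\mathcal M^*$ contains all singletons $\{t\}\subseteq\mathbb T$ and all sets $T_n$. It is a *certificate* if, in addition, some mosaic in $\mathcal M^*$ contains types $t_1\in\mathbb T_1$ and $t_2\in\mathbb T_2$ with $C_0\in t_1$ and $D_0\notin t_2$. For a consistent guess, applying Nominal Consistency twice gives
$$T_{n'}=T_n\quad\text{for every named } n'\in T_n. \tag{3}$$

We will show that an interpolant exists iff there is no certificate. The value of $G$ comes from the following result. A *distance automaton* is a nondeterministic finite automaton whose transitions have weight 0 or 1. The *distance* of an accepted word is the least total weight of an accepting run. If the automaton has $z$ states and the distances of its accepted words are bounded, then they are at most $2^{3z^3+z\log z+z-1}\leq 2^{5z^3}$ [13].

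**Lemma 4.** *If $\gamma$ is consistent, then every $(T,t,q)$ with $q\in t\in T\in\mathcal M^*$ has a $g$-witness in $\mathcal M^*$ for every $g\geq1$.*

*Proof.* A *plan* consists of:

- a thread $(t,q)=(t_0,q_0)\Rightarrow_{r_1}\cdots\Rightarrow_{r_m}(t_m,q_m)$;
- mosaics $S_0,\dots,S_m\in\mathcal M^*$;
- for each visible $r_k$, a partial map $f_k$ on $\mathbb T$ with $s\leadsto_{\bar r_k}f_k(s)$ wherever it is defined.

A plan defines a weighted graph on $\{0,\dots,m\}\times\mathbb T$. It has edges of weight 0 from $(k-1,s)$ to $(k,f_k(s))$, and edges of weight 1 from $(k,n)$ to $(k,s)$ for named $n$ and $s\in T_n$. The *sources* are the vertices $(0,s)$ with $s\in T$ and the vertices $(k,t_k)$. A vertex $(k,s)$ is *bad* if $s\notin S_k$, or if $k<m$, $r_{k+1}$ is visible and $f_{k+1}(s)$ is undefined. The *cost* of the plan is the least weight of a path from a source to a bad vertex, and $\infty$ if there is no such path.

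A plan of cost at least $g$ gives a $g$-witness. Put $\lambda_k(s)=\max(0,g-w)$, where $w\leq\infty$ is the distance of $(k,s)$ from the sources. The edges of weight 1 ensure (1). Vertices of positive level are not bad, so the support of $\lambda_k$ lies in $S_k$ and $\lambda_k\to_{r_{k+1}}\lambda_{k+1}$.

Conversely, a $g$-witness gives a plan of cost at least $g$. Let $S_k$ be the support of $\lambda_k$, and let $f_{k+1}$ choose for each of its members a successor of at least the same level. A path of weight $w<g$ from a source then ends at level at least $g-w>0$, so its end is not bad. In particular, there is a plan of cost at least $G$.

Now encode plans as words, with one letter for each position $k$. The letter records $(t_k,q_k)$, $S_k$, the next step and its map. We describe a distance automaton with two components.

The first component checks that the word encodes a plan for $(t,q)$. It stores the current pair of the thread or an end marker. The second guesses a path from a source to a bad vertex and pays for its edges of weight 1. It stores the current type on that path, or "not started", or "bad vertex reached". By (3), one edge of weight 1 per position suffices.

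This automaton has at most $(N+2)^2$ states. It accepts exactly the plans of finite cost, and their distance is their cost. If some plan has infinite cost, we are done. Otherwise some accepted word has distance at least $G$, so by [13] the costs are unbounded. ∎

## 4. Certificates Exclude Interpolants

Given a certificate and a candidate interpolant, we build two models that the candidate cannot distinguish. They are obtained from bisimilar structures in which a nominal may hold at many elements. Merging these elements can destroy bisimilarity, but at high enough levels it preserves the candidate.

We use the standard evaluation game for fixpoint concepts in negation normal form. Its positions are pairs $(d,F)$ of an element and a subconcept. Eve moves at $\sqcup$ and $\exists$, and Adam at $\sqcap$ and $\forall$. Fixpoint operators and variables have a single move. A literal is a dead end, owned by Adam if it is true and by Eve otherwise. Only quantifier moves change $d$, and the priority of $(d,F)$ depends only on $F$. Eve wins if Adam is stuck or the least priority seen infinitely often is even.

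Consider tuples of ordinals indexed by the priorities, ordered lexicographically. Write $x\rhd_F y$ if the prefix of $x$ up to the priority of $F$ is at least that of $y$, and strictly greater if this priority is odd. This relation is preserved by increasing $x$ or decreasing $y$.

A *progress measure* is a partial map $\rho$ from positions to such tuples with the following property. If $v=(d,F)$ is in its domain, then some move (if Eve owns $v$) or every move (if Adam does) leads to a position $w$ in its domain with $\rho(v)\rhd_F\rho(w)$. Eve wins from every position in the domain of a progress measure, and some progress measure is defined on her whole winning region [14, 15].

**Lemma 5.** *If there is a certificate, then there is no fixpoint $\Sigma$-interpolant.*

*Proof.* Fix a certificate and a fixpoint $\Sigma$-concept $E$. Let $\mathcal S$ be the structure whose elements are the level functions over $\mathcal M^*$. A concept name or nominal in $\Sigma$ holds at $\lambda$ if it belongs to the types in the support of $\lambda$. An atomic role $r\in\Sigma$ denotes $\to_r$. Thus $\mathcal S$ treats nominals as concept names and $u$ as a role name.

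Let $\rho$ be a progress measure defined on Eve's winning region in the games for $E$ and $\neg E$ on $\mathcal S$.

If $u\in\Sigma$, let $\Lambda_g$ be the set of level functions that take a value at least $g$ on each of the two sides. If $u\notin\Sigma$, let $\Lambda_g$ be the set of all level functions. In both cases $\Lambda_g$ is closed under every $\to_r$.

**Choosing a level.** Consider a subconcept $\forall r.F$ and a sequence $U_1\supseteq U_2\supseteq\cdots$ of sets of level functions. Say that $\lambda$ *covers* the sequence if $\rho(\lambda,\forall r.F)$ is defined and all members of some $U_g$ are $r$-successors of $\lambda$. There is $h\geq 1$ such that
$$\rho(\lambda,\forall r.F)\rhd_{\forall r.F}\rho(\lambda',F)\quad\text{for every covering }\lambda\text{ and every }\lambda'\in U_h, \tag{4}$$
where in particular the right-hand side is defined. This is vacuous if nothing covers the sequence. Otherwise, take a covering $\lambda^*$ with least value $\rho(\lambda^*,\forall r.F)$, and take $h$ such that all members of $U_h$ are $r$-successors of $\lambda^*$. Then (4) holds for $\lambda^*$, and hence for every covering $\lambda$.

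We apply this to every subconcept $\forall r.F$ and the following sequences:

- if $r$ is a role name, then for each named $n$ the sets $U^n_g=\{\lambda'\mid g\cdot T_n\to_r\lambda'\}$;
- if $r=u$, the sets $\Lambda_g$.

Here $g\cdot T_n$ is a level function by (3), and the sets $U_g^n$ decrease by (2). Let $H\geq 2$ exceed the finitely many numbers $h$ obtained.

**The models.** For $i=1,2$, consider the pairs $(\lambda,t)$ with $\lambda\in\Lambda_H$, $t\in\mathbb T_i$ and $\lambda(t)\geq H$. Identify two pairs if they have the same named type. The resulting classes $[\lambda,t]$ are the elements of $\mathcal J_i$, and we put $\tau([\lambda,t])=t$.

Concept names and nominals are interpreted according to $\tau$. For a role name $r$, add an $r$-edge from $[\lambda,t]$ to $[\lambda',t']$ whenever $t\leadsto_r t'$ and $\lambda\to_r\lambda'$. The role $u$ is total.

Take a maximal mosaic $T\in\mathcal M^*$ containing the types $t_1,t_2$ of the certificate. If $n\in T$ is named, then $T=T_n$ by maximality. So $H\cdot T$ is a level function in $\Lambda_H$, and $x_i=[H\cdot T,t_i]$ is an element of $\mathcal J_i$.

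We check the assumptions of Lemma 1. Point 1 holds by definition. Point 2 holds by definition for role names, and by admissibility for $u$.

For Point 3, take a pair $(\lambda,t)$ and a state $q\in t$. Let $S$ be the support of $\lambda$ and $g\geq H$ its maximum. Lemma 4 gives a $g$-witness for $(S,t,q)$. Its first level function is at least $\lambda$, so by (2) we may replace it by $\lambda$. Pairing the level functions with the types of the thread gives the required path.

Applied to the initial state for $\exists u.a$, this also shows that each nominal $a$ of the input holds somewhere. It holds at only one class by admissibility. So $\mathcal J_i$ is an interpretation. By Lemma 1, both $\mathcal J_i$ are models of $\mathcal O$, $x_1$ satisfies $C_0$, and $x_2$ satisfies $\neg D_0$.

**Preserving $E$.** On $\mathcal J_i$ define
$$\rho_i(x,F)=\min\{\rho(\lambda,F)\mid(\lambda,t)\in x\text{ and }\rho(\lambda,F)\text{ is defined}\},$$
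leaving it undefined if the set is empty. We claim that $\rho_i$ is a progress measure. Let $(\lambda,t)\in x$ attain the minimum at the position under consideration. We use throughout that $\rho_i([\lambda',t'],F')\leq\rho(\lambda',F')$ whenever the latter is defined.

- *No quantifier.* The elements $x$ and $\lambda$ satisfy the same $\Sigma$-literals, and the remaining moves do not change the element. So the condition is inherited from $\rho$.
- *$\exists r.F$.* The measure $\rho$ provides a move to some $(\lambda',F)$ with $\lambda\to_r\lambda'$. There is $t'$ with $t\leadsto_r t'$ and $\lambda'(t')\geq H$. Eve moves to $([\lambda',t'],F)$.
- *$\forall r.F$, with $r$ a role name and $t$ not named.* Then $x$ consists of the single pair $(\lambda,t)$. Every $r$-successor has the form $[\lambda',t']$ with $\lambda\to_r\lambda'$, so the condition is inherited from $\rho$.
- *$\forall r.F$, with $r$ a role name and $t=n$ named.* The support of $\lambda$ lies in $T_n$, so $\lambda\leq g\cdot T_n$ for some $g$. By (2), $\lambda$ covers $(U^n_g)_g$. Every $r$-successor of $x$ has the form $[\lambda',t']$ with $\kappa\to_r\lambda'$ for some $(\kappa,n)\in x$. By (1), $\kappa\geq(H-1)\cdot T_n$, so $\lambda'\in U^n_{H-1}$ by (2). Now (4) applies.
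- *$\forall u.F$.* Let $g$ be the maximum of $\lambda$. By admissibility, all members of $\Lambda_g$ are $u$-successors of $\lambda$, so $\lambda$ covers $(\Lambda_g)_g$. Every element of $\mathcal J_i$ has the form $[\lambda',t']$ with $\lambda'\in\Lambda_H$. Again (4) applies.

This proves the claim. One of $E$ and $\neg E$ holds at $H\cdot T$ in $\mathcal S$, and the same one therefore holds at both $x_1$ and $x_2$. So $E$ is not an interpolant. ∎

## 5. Construction of Interpolants

We now construct a regular interpolant when there is no certificate. As in [1], we maintain a $\Sigma$-concept $\mathsf{Sep}_j(t)$ for every type $t$ and strengthen it in rounds. Each round depends on which of the current concepts hold at the nominals. We first assume that this information is announced, and then distinguish all possible announcements.

Put $W=2G+2$, $K=2^NW$ and $L=(N^2+1)K$. A *dialogue* starts with side 1 and then side 2 announcing admissible sets $\mathbb T_1$ and $\mathbb T_2$. It continues with rounds $j=0,\dots,L-1$. In round $j$, side 1 and then side 2 announce a set $T^j_n$ for each of their named types $n$, subject to
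$$n\in T_n^j\subseteq T_n^{j-1},\qquad\text{where } T_n^{-1}=\mathbb T=\mathbb T_1\cup\mathbb T_2.$$

Fix a dialogue. We define regular $\Sigma$-concepts $\mathsf{Sep}_j(t)$ for $t\in\mathbb T$ and $j\leq L$, using only the announcements made before round $j$. For an element $d$ of any interpretation, put
$$Q_j(d)=\{t\in\mathbb T\mid d\text{ satisfies }\mathsf{Sep}_j(t)\}.$$
Let $M_j(T)$ be the Boolean combination of the concepts $\mathsf{Sep}_j(t)$ that expresses $Q_j(d)=T$.

**Inductive Base.** $\mathsf{Sep}_0(t)$ is the conjunction of the concept names and nominals in $\Sigma$ that belong to $t$ and the negations of those that do not.

**Inductive Step.** $\mathsf{Sep}_{j+1}(t)$ is the conjunction of $\mathsf{Sep}_j(t)$ with concepts expressing the following properties of $d$.

- **(Name)** If $t$ is named, then $Q_j(d)=T_t^j$.
- **(Follow)** For every path $d=d_0,\dots,d_m$ along atomic roles $r_1,\dots,r_m\in\Sigma$, there are types $t=t_0\leadsto_{r_1}\cdots\leadsto_{r_m}t_m$ with $t_k\in Q_j(d_k)$ for $k\geq1$.
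- **(Lead)** For every state $q\in t$, there are steps $(t,q)=(t_0,q_0)\Rightarrow_{r_1}\cdots\Rightarrow_{r_m}(t_m,q_m)$ along visible roles and a path $d=d_0,\dots,d_m$ along $\bar r_1,\dots,\bar r_m$, such that $t_k\in Q_j(d_k)$ for $k\geq1$, and $(t_m,q_m)$ is done or has a step along an invisible role.

(Name) is expressed by $M_j(T^j_t)$. For (Follow), take the automaton whose states are the subsets of $\mathbb T$, with initial state $\{t\}$ and final state $\emptyset$. For each atomic role $r\in\Sigma$ and $T\subseteq\mathbb T$, it has a transition labelled $r;M_j(T)?$ from $R$ to
$$\{s'\in T\mid s\leadsto_r s'\text{ for some }s\in R\}.$$
If the role $\beta$ describes its language, then $\neg\exists\beta.\top$ expresses (Follow).

For (Lead), take for each $q\in t$ the automaton on pairs of a type and a state, with initial state $(t,q)$. It has a transition labelled $\bar r;\mathsf{Sep}_j(s')?$ for each step $(s,p)\Rightarrow_r(s',p')$ with $r$ visible. Its final states are the pairs that are done or have an invisible step. We use $\exists\beta.\top$ for the corresponding role $\beta$. This completes the definition, and $Q_{j+1}(d)\subseteq Q_j(d)$ always holds.

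Side $i$ is *truthful for* a model $\mathcal I$ of $\mathcal O$ if $\mathbb T_i$ is the set of types realized in $\mathcal I$, tagged with $i$, and $T^j_n=Q_j(d)$ for every round $j$ and every element $d$ with a named type $n$.

**Lemma 6.** *Given a model $\mathcal I$ of $\mathcal O$, either side can be truthful for $\mathcal I$, whatever the other side announces. In that case $\mathsf{tp}(d)\in Q_j(d)$ for all elements $d$ of $\mathcal I$ and all $j$.*

*Proof.* We use induction on $j$; the case $j=0$ is clear. Suppose $\mathsf{tp}(d)\in Q_j(d)$ for all $d$. Then the truthful announcement in round $j$ is legal, and (Name) holds for $\mathsf{tp}(d)$ at $d$. For (Follow), use the actual types along the path. For (Lead), use a path witnessing $q$ at $d$, up to its first invisible role. ∎

The announcements change at most $N^2$ times. So among the $N^2+1$ consecutive blocks of $K$ rounds, there is one in which they are constant. Let $b$ be the first round of the first such block. The announcements in this block form a guess $\gamma$, the *outcome* of the dialogue. In what follows, $T_n$, $\mathcal M_e$ and level functions refer to $\gamma$.

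The next lemma obtains level functions from the rounds in which types disappear from the sets $Q_j(d)$.

**Lemma 7.** *Let the rounds $j,\dots,j+W-1$ lie in the block, and let $\mathcal I$ be an interpretation in which every non-empty $Q_j(d)$ belongs to $\mathcal M_e$. Let $d_0,\dots,d_m$ be elements and $r_1,\dots,r_m$ atomic roles such that $(d_{k-1},d_k)\in\bar r_k^{\,\mathcal I}$ whenever $r_k$ is visible. If all sets $Q_{j+W-1}(d_k)$ are non-empty, then there are level functions $\lambda_0\to_{r_1}\cdots\to_{r_m}\lambda_m$ over $\mathcal M_e$ with $\lambda_k\geq G\cdot Q_{j+W-1}(d_k)$.*

*Proof.* For a position $k$, let $k'\geq k$ be maximal such that $r_{k+1},\dots,r_{k'}$ are visible. For $1\leq\ell\leq G$, an *$\ell$-trace of $s$ at $k$* is a sequence
$$s=s_k\leadsto_{\bar r_{k+1}}\cdots\leadsto_{\bar r_{k'}}s_{k'}\quad\text{with } s_p\in Q_{j+2\ell}(d_p)\text{ for }k\leq p\leq k'.$$
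Let $\lambda_k(s)$ be the largest $\ell$ for which there is such a trace, and $0$ if there is none. By (Follow),
$$s\in Q_{j+2\ell+1}(d_k)\quad\text{implies}\quad\lambda_k(s)\geq\ell. \tag{5}$$
For $\ell=G$, this is the required inequality.

The support of $\lambda_k$ is therefore a non-empty subset of $Q_j(d_k)$, so it belongs to $\mathcal M_e$. If $r_{k+1}$ is visible, dropping the first member of a trace shows $\lambda_k\to_{r_{k+1}}\lambda_{k+1}$.

It remains to check (1). Let $n$ be named with $\lambda_k(n)=\ell\geq2$. Then $n\in Q_{j+2\ell}(d_k)$, so $Q_{j+2\ell-1}(d_k)=T_n$ by (Name). By (5), every member of $T_n$ has level at least $\ell-1$. ∎

If $\gamma$ is inconsistent, we *blame* one side for this. Take the least $e$ such that $\mathcal M_e$ lacks a singleton or a set $T_n$. If it lacks a singleton, pick one, $\{t\}$, and blame the side of $t$. Otherwise, pick a missing $T_n$ and blame the side of $n$.

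**Lemma 8.** *For $e<2^N$, put $j_e=b+1+eW$.*

1. *If $\mathcal M_e$ contains all singletons, then in every interpretation every non-empty $Q_{j_e}(d)$ belongs to $\mathcal M_e$.*
2. *A side that is truthful for some model of $\mathcal O$ is not blamed.*

Under its hypothesis, Point 1 says that $\mathsf{Sep}_{j_e}$ separates every mosaic $T\notin\mathcal M_e$: the conjunction of the concepts $\mathsf{Sep}_{j_e}(t)$ with $t\in T$ is unsatisfiable.

*Proof.* All rounds $j_e$ lie in the block. We prove Point 1 by induction on $e$. For $e=0$, Atomic Consistency follows from $\mathsf{Sep}_0$. If $n\in Q_{b+1}(d)$ is named, then $Q_{b+1}(d)\subseteq Q_b(d)=T_n$ by (Name).

Now let $\mathcal M_{e+1}$ contain all singletons, and let $T=Q_{j_e+W}(d)$ be non-empty. By the induction hypothesis, $T\in\mathcal M_e$, and Lemma 7 applies with $j=j_e$. Let $t\in T$ and let $q\in t$ be a state. Take the steps and the path given by (Lead), and equip the path with the level functions from Lemma 7.

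If the last pair is done, this is a $G$-witness for $(T,t,q)$ in $\mathcal M_e$. Otherwise the last pair has an invisible step to some $(t',q')$. Since $\{t'\}\in\mathcal M_{e+1}$, there is a $G$-witness for $(\{t'\},t',q')$ in $\mathcal M_e$. We append it, which is possible because invisible roles do not constrain level functions. Hence $T\in\mathcal M_{e+1}$.

For Point 2, let side $i$ be truthful for $\mathcal I$, and let $e$ be the index in the definition of blame. Suppose first that $\mathcal M_e$ lacks a singleton. Since $\mathcal M_0$ contains all singletons, $e\geq1$, and Point 1 applies to $e-1$.

Every $t\in\mathbb T_i$ is the type of an element of $\mathcal I$, and every state $q\in t$ has a witnessing path from that element. By Lemmas 6 and 7, this path yields a $G$-witness for $(\{t\},t,q)$ in $\mathcal M_{e-1}$. So all singletons of side $i$ belong to $\mathcal M_e$, and the other side is blamed.

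Suppose instead that $\mathcal M_e$ contains all singletons. For a named $n\in\mathbb T_i$, let $d$ be the element of that type. Then $T_n=Q_{j_e}(d)\in\mathcal M_e$ by Point 1. Again the other side is blamed. ∎

**Lemma 9.** *If there is no certificate, then the DAG representation of a regular $\Sigma$-interpolant can be constructed in double exponential time.*

*Proof.* Assign to each complete dialogue the concept $\bot$ if side 1 is blamed, $\top$ if side 2 is blamed, and
$$\bigsqcup\{\mathsf{Sep}_L(t)\mid t\in\mathbb T_1,\ C_0\in t\}$$
if the outcome is consistent. For an incomplete dialogue, take the disjunction over all next announcements if it is the turn of side 1, and the conjunction if it is the turn of side 2. Let $E$ be the concept assigned to the empty dialogue.

Let $d$ satisfy $C_0$ in a model $\mathcal I$ of $\mathcal O$. At every disjunction, choose the announcement that is truthful for $\mathcal I$. Whichever conjuncts are chosen, side 1 is not blamed by Lemma 8, and $d$ satisfies the final concept by Lemma 6. So $d$ satisfies $E$.

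Let $d$ satisfy $\neg D_0$ in a model $\mathcal I$ of $\mathcal O$. At every conjunction, choose the truthful announcement. Whichever disjuncts are chosen, either side 1 is blamed and the final concept is $\bot$, or the outcome is consistent.

In the latter case, $Q_L(d)$ contains the side 2 type of $d$ by Lemma 6, and it belongs to $\mathcal M^*$ by Lemma 8. As the outcome is not a certificate, $Q_L(d)$ contains no $t\in\mathbb T_1$ with $C_0\in t$. So the final concept is false at $d$ in both cases, and $d$ does not satisfy $E$. Thus $E$ is an interpolant.

For the size, note that $G$ and $L$ are at most $2^{\mathrm{poly}(N)}$. A dialogue is determined by $\mathbb T$ and, for each pair $(n,t)$, the round in which $t$ leaves $T_n^j$, if it does. So there are at most $2^N(L+1)^{N^2}=2^{\mathrm{poly}(N)}$ dialogues.

Each round uses polynomially many automata in $N$, each of size $2^{O(N)}$. Kleene's algorithm converts them to roles with polynomial overhead when subexpressions are shared.

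Finally, we need the elimination sequence of each outcome. Truncating the level functions of a $G$-witness at $G$ gives a $G$-witness. So its existence is a reachability question in a graph with at most $N(G+1)^N$ vertices. The whole construction thus takes time $2^{\mathrm{poly}(N)}$, in addition to computing the types. ∎

*Proof of Theorem 3.* A regular interpolant gives a fixpoint interpolant. By Lemma 5, a fixpoint interpolant excludes certificates. By Lemma 9, the absence of certificates gives a regular interpolant in double exponential time. This proves Points 2 and 3. For the upper bound in Point 1, run the elimination procedure on each of the at most $2^{N+N^2}$ guesses.

For the lower bound, take an $\mathcal{ALCO}$ input with $u\notin\Sigma$. By [2], it has an $\mathcal{ALCO}$ interpolant iff $C_0$ and $\neg D_0$ have no $\Sigma$-bisimilar instances in models of $\mathcal O$, and deciding this is 2ExpTime-hard. Regular $\Sigma$-concepts are invariant under $\Sigma$-bisimulations. So such an input has a regular interpolant iff it has an $\mathcal{ALCO}$ interpolant.

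To remove the ontology, let $v$ be a fresh role name and $\beta$ the union of $v$ and all role names of the input. Let $F$ be the conjunction of $\exists v.a$ for all nominals $a$ of the input and of $\forall\beta^*.(\neg C\sqcup D)$ for all $C\sqsubseteq D\in\mathcal O$. Any element of a model of $\mathcal O$ satisfies $F$ after adding $v$-edges. Conversely, any instance of $F$ generates a submodel that is a model of $\mathcal O$. Hence $\emptyset\models F\sqcap C_0\sqsubseteq\neg F\sqcup D_0$ has the same $\Sigma$-interpolants as the original input. ∎

## 6. Conclusion

Adding regular roles to $\mathcal{ALCO}$ invalidates the bisimulation criterion for interpolants, but does not increase the complexity of deciding their existence under ontologies. Mosaics with levels provide the correct criterion, and polyadic separators make it constructive.

Our proof does not cover inverse roles, counting, role inclusions, or arbitrary fixpoints in the input. The monotonicity property (2) fails for inverse roles. Lemma 1 lets us add any edge that respects the types, which is unsound for number restrictions and for least fixpoints through universal restrictions. With role inclusions, a single step of a thread can be visible through several roles, while (Follow) tracks only one of them.
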